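# Monopoly Profit and the Core of Reinsurance Games in Peer-to-Peer Insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boonen, Ng, Ng and Nguyen (2026) study a mean-variance peer-to-peer (P2P) pool whose reinsurer either sets prices as a monopolist (the Bowley design) or cooperates with the members. Cooperation raises total welfare. We ask whether the core of the cooperative game, in which coalitions can make side payments, can pay the reinsurer enough to give up her monopoly. For uncorrelated losses it always can: she can receive her entire marginal contribution. Under dependence this can fail, and we find the worst case among pools of $n$ members whose Bowley contract is individually rational, with nonnegative loadings and cessions in $[0,1]$. The smallest ratio of her best core payoff to her Bowley profit is $n^{-1/2}+O(n^{-3/4})$ under nonnegative correlations, and $3/(2n)+O(n^{-2})$ under arbitrary correlations.

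**Keywords:** Peer-to-peer risk sharing, Bowley reinsurance, Core, Monopoly, Submodularity.

**JEL Classification:** C71, D42, G22

## 1 Introduction

A reinsurer who deals with a P2P pool competes with her own customers, because any group of them can share losses without her. Boonen et al. (2026), henceforth BNNN, model this relationship in two ways. In their Bowley design, the reinsurer quotes safety loadings and a plan manager responds for the pool. In their Pareto design, risk is allocated efficiently and the loadings select a point in the core of a coalition game. They prove that the Bowley contract is inefficient. In a three-member example, they also find a core allocation that every agent prefers to it.

The example leaves open whether the monopolist can be compensated in general. The efficiency gain is always large enough. However, the compensation must be collected from members who can leave in groups, and a group may take the reinsurer with it. This paper studies how much of the monopoly profit survives these threats.

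### 1.1 Contributions

Let $\Pi_B$ be the reinsurer's Bowley profit and $\overline\Pi$ her largest payoff in the core. The reinsurer and the manager both weakly prefer some core allocation to the Bowley contract exactly when $\overline\Pi\ge\Pi_B$ (Proposition 3.3).

First, for uncorrelated losses we prove that $\overline\Pi$ equals the reinsurer's marginal contribution, which strictly exceeds $\Pi_B$. This holds for all pool sizes and risk aversions. It extends to weakly dependent losses when the competitive loadings are nonnegative, a case that includes the example of BNNN (Theorem 3.4).

Second, we determine the worst-case value of $\overline\Pi/\Pi_B$, with its leading constant. We consider markets whose Bowley contract is individually rational and has nonnegative loadings and cessions in $[0,1]$. The worst case is asymptotic to $1/\sqrt n$ under nonnegative correlations (Theorem 4.3) and to $3/(2n)$ under arbitrary correlations (Theorem 4.4). In the latter class, four members suffice to make compensation impossible.

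Third, we show that the failure does not need extreme parameters. Consider members with the same mean, variance and risk aversion, half of whom share a common factor. If the reinsurer's risk tolerance grows in proportion to the pool, any fixed positive correlation makes $\overline\Pi$ asymptotic to her competitive profit (Proposition 5.1).

### 1.2 Related Literature

The mutualization rule comes from Feng et al. (2023), and both designs come from BNNN. Bowley reinsurance originates with Chan and Gerber (1985), and Boonen and Ghossoub (2023) compare it with Pareto optimality for a single buyer.

Cores of insurance markets go back to Baton and Lemaire (1981). In Boonen et al. (2024), policyholders cannot share risk without the insurer, so the core allows her to take the whole surplus. More recently, Blier-Wong and Lauzier (2026) prove total balancedness for convex risk measures. Artzner et al. (2026) maximize a defaultable insurer's premium income under coalition constraints. Meng (2026) computes the subsidy that protects previously negotiated gains when a competing carrier enters. In our setting the payoff to be protected is a monopoly profit, and the competition comes from the members.

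The closest results concern exchange economies with a large trader and a continuum of small ones. Aumann (1973) gives examples in which the core offers a monopolist no more than competition does. Shitovitz (1997) finds a class, including all monopolies with one type of small trader, in which the core offers her strictly more than price setting. Both qualitative outcomes are therefore known in that setting. Our contribution is a covariance criterion and sharp worst-case rates for finite, actuarially fair pools.

We use three known tools: the competitive construction of core elements (Shapley and Shubik, 1969), the greedy construction for submodular functions (Edmonds, 1970; Shapley, 1971), and the preservation of submodularity under minimization (Topkis, 1978; see Atamtürk and Gómez, 2018, for the quadratic case).

Section 2 recalls the model. Section 3 gives conditions for compensation, and Section 4 derives the worst-case rates. Section 5 contains examples and Section 6 concludes. The proofs are in the Appendix.

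## 2 Model Formulations

### 2.1 Contracts and welfare gains

The members form the set $T=\{1,\dots,n\}$, with $n\ge2$. Their losses have means $\mu_i>0$ and a positive definite covariance matrix $\Sigma=(\sigma_{ij})$, with $\sigma_i^2=\sigma_{ii}$. Member $i$ has risk aversion $\gamma_i>0$ and risk tolerance $\tau_i=1/\gamma_i$. The reinsurer $R$ has risk aversion $\gamma_R\ge0$. We call these data a *market*.

For $S\subseteq T$, write $x(S)=\sum_{i\in S}x_i$. Let $\mathbf 1_S$ be the indicator vector of $S$, let $\mathbf 1=\mathbf 1_T$, and let $\mathbb R^S$ be the set of vectors vanishing outside $S$. Let $D(x)$ be the diagonal matrix with diagonal $x$. For a positive semidefinite matrix $K$, put $\langle a,b\rangle_K=a^\top Kb$ and $\|a\|_K^2=\langle a,a\rangle_K$. We omit the subscript when $K=\Sigma$.

A contract specifies loss shares $a_i\in\mathbb R^n$ for each member, cessions $p\in\mathbb R^n$, and loadings $\eta\in\mathbb R^n$. It must be zero conserving and actuarially fair:
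$$
\sum_{i\in T}a_i+p=\mathbf 1,\qquad \mu^\top a_i=(1-p_i)\mu_i\quad(i\in T).
$$
The welfare gains are
$$
\omega_i=\frac{\gamma_i}{2}\big(\sigma_i^2-\|a_i\|^2\big)-\eta_ip_i\mu_i,
\qquad
\omega_R=\sum_{i\in T}\eta_ip_i\mu_i-\frac{\gamma_R}{2}\|p\|^2 .
$$
The manager maximizes $\sum_{i\in T}\omega_i$, and we call $\omega_R$ the reinsurer's profit. Multiplying all risk aversions by a constant only rescales the gains and optimal loadings, so **we normalize $\tau(T)=1$**.

### 2.2 Pareto and Bowley designs

Define
$$
k=(\mu^\top\Sigma^{-1}\mu)^{-1},\qquad L=\Sigma-k\mu\mu^\top,\qquad E=kD(\gamma)D(\mu)^2,\qquad M=L+E.
$$
The Cauchy–Schwarz inequality gives $k\mu\mu^\top\preceq\Sigma$ and $k\mu\mu^\top\preceq E$. Hence
$$
0\preceq L\preceq\Sigma\preceq M. \tag{1}
$$
Put $\zeta=k\Sigma^{-1}\mu$. If the pool retains $q=\mathbf 1-p$, its optimal mutualization is
$$
\hat a_i(q)=\tau_i\big(q-(\mu^\top q)\zeta\big)+q_i\mu_i\zeta,
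\qquad\text{with}\qquad
\gamma_i\|\hat a_i(q)\|^2=\tau_i\|q\|_L^2+E_{ii}q_i^2. \tag{2}
$$
The pool's variance cost is then $\frac12\|q\|_M^2$; Appendix A includes a verification.

The Pareto cession minimizes $\frac12\|\mathbf 1-p\|_M^2+\frac{\gamma_R}2\|p\|^2$. Thus
$$
p_*=(\gamma_R\Sigma+M)^{-1}M\mathbf 1,\qquad q_*=\mathbf 1-p_*,\qquad Mq_*=\gamma_R\Sigma p_*. \tag{3}
$$
In the Bowley design, the manager's response solves $M(\mathbf 1-p)=D(\mu)\eta$. The reinsurer therefore maximizes $\langle p,\mathbf 1-p\rangle_M-\frac{\gamma_R}{2}\|p\|^2$, which gives
$$
p^B=(\gamma_R\Sigma+2M)^{-1}M\mathbf 1,\quad q^B=\mathbf 1-p^B,\quad D(\mu)\eta^B=Mq^B,\quad \Pi_B=\tfrac12\langle\mathbf 1,p^B\rangle_M>0. \tag{4}
$$
These are the contracts of Propositions 3.3, 4.4 and 4.5 of BNNN.

**Definition 2.1 (Admissible market).** A market is *admissible* if $\eta^B\ge0$, $p^B\in[0,1]^n$, and every member has $\omega_i\ge0$ under the Bowley contract.

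BNNN obtain these properties from sufficient conditions on the parameters. We impose the properties themselves.

### 2.3 The coalition game

For $S\subseteq T$, let $C_R(S)$ be the minimum of
$$
\frac12\sum_{i\in S}\gamma_i\|a_i\|^2+\frac{\gamma_R}2\|p\|^2 \tag{5}
$$
over $a_i,p\in\mathbb R^S$, subject to $\sum_{i\in S}a_i+p=\mathbf 1_S$ and $\mu^\top a_i=(1-p_i)\mu_i$ for $i\in S$. Let $C(S)$ be the minimum with $p=0$. The game of BNNN is
$$
\mathcal B(S)=\tfrac12\sum_{i\in S}\gamma_i\sigma_i^2-C(S),\qquad
\mathcal B(S\cup\{R\})=\tfrac12\sum_{i\in S}\gamma_i\sigma_i^2-C_R(S).
$$
Write member $i$'s payoff as $\frac12\gamma_i\sigma_i^2-x_i$. An efficient allocation then pays the reinsurer $x(T)-C_R(T)$. It lies in the core if and only if
$$
C_R(T)-C_R(T\setminus S)\le x(S)\le C(S)\qquad\text{for all }S\subseteq T. \tag{6}
$$
The upper bound stops $S$ from leaving. The lower bound stops the other agents from excluding $S$.

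**Definition 2.2 (Maximal stable profit).** Set
$$
\overline\Pi=\max\{x(T)-C_R(T):x\text{ satisfies (6)}\},\qquad \kappa=\overline\Pi/\Pi_B .
$$

**Remark 2.3.** Stability in this paper means membership in this core, so departing members may make side payments. BNNN also define a weaker notion for contracts, which our impossibility results do not address. When $p_*$ has no zero entry, every core allocation is implemented by loadings, although some of them may be negative.

## 3 Stable Profits of the Reinsurer

### 3.1 The competitive benchmark

Marginal-cost pricing of the Pareto cession gives the *competitive loadings* $\gamma_RD(\mu)^{-1}\Sigma p_*$. When risk is also traded at marginal cost inside the pool, the reinsurer's profit and the members' costs are
$$
\Pi_0=\frac{\gamma_R}2\|p_*\|^2,\qquad x_i^0=\gamma_R(\Sigma p_*)_i-\frac{\gamma_i}2\|\hat a_i(q_*)\|^2 .
$$
The slack $s(S)=C(S)-x^0(S)$ is the largest surcharge that $S$ will bear before leaving.

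**Lemma 3.1.** *The vector $x^0$ satisfies (6) and pays the reinsurer $\Pi_0$. If $d\ge0$ and $d(S)\le s(S)$ for all $S$, then $\overline\Pi\ge\Pi_0+d(T)$. Moreover, for nonempty $S$,*
$$
2s(S)\ge\sum_{i\in S}E_{ii}p_{*,i}^2, \tag{7}
$$
$$
2s(S)\ge\big(\|\mathbf 1_S\|_M-\|q_*\|_M\big)_+^2, \tag{8}
$$
$$
2s(S)\ge\frac{\|\mathbf 1_S\|^2}{\tau(S)}-2\gamma_R\langle\mathbf 1_S,p_*\rangle+\tau(S)\|q_*\|_L^2. \tag{9}
$$

*Proof.* See Appendix A. ∎

**Remark 3.2.** Non-emptiness of the core is Theorem 3.5 of BNNN. Their February 2026 proof uses $\sum_S\lambda_S\mathcal B(S\cup\{R\})\le\mathcal B(T\cup\{R\})$ for weights balanced on $T$ alone, and this inequality can fail. Take two members with equal means, unit variances, correlation $r>1/2$, and $\gamma_1=\gamma_2=\gamma_R=2$. Then $\mathcal B(\{1,R\})+\mathcal B(\{2,R\})=1$, while $\mathcal B(T\cup\{R\})=2-\frac23(1+r)<1$. Lemma 3.1 confirms their theorem by a different argument.

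Let $\Delta=C(T)-C_R(T)$ be the reinsurer's marginal contribution.

**Proposition 3.3.** *In every market,*
$$
\Pi_0\le\overline\Pi\le\Delta=\Pi_0+\tfrac12\|p_*\|_M^2,
\qquad
\Pi_0<\Pi_B\le\Pi_0+\tfrac14\|p_*\|_M^2. \tag{10}
$$
*Some core allocation gives both the reinsurer and the pool as a whole at least their Bowley gains if and only if $\kappa\ge1$. If $\kappa>1$, both can be made strictly better off.*

*Proof.* See Appendix B. ∎

In particular, when $\kappa<1$, no core allocation Pareto-dominates the Bowley contract.

### 3.2 Weakly dependent losses

The next theorem gives conditions under which the upper bound $\Delta$ is attained.

**Theorem 3.4.** *Suppose that either*

1. *$\Sigma$ is diagonal, or*
2. *$\sigma_{ij}\le k\mu_i\mu_j$ for all $i\ne j$, and the competitive loadings are nonnegative.*

*Then $\overline\Pi=\Delta>\Pi_B$.*

*Proof.* See Appendix C. ∎

Under these conditions, the threat of subgroups costs the reinsurer nothing beyond the threat of the whole pool. Condition 2 covers the common-mixture structure $\Sigma=D+t\mu\mu^\top$, with $D$ positive diagonal and $t\ge0$, whenever $p_*\ge0$. Indeed, $k=\min\{\|a\|^2:\mu^\top a=1\}\ge t$. In this case a common shock proportional to expected losses does not obstruct compensation.

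## 4 Worst-Case Comparison of Bowley and Core Profits

Let $\kappa_n$ be the infimum of $\kappa$ over admissible markets with $n$ members. Let $\kappa_n^+$ be the infimum over those with $\sigma_{ij}\ge0$ for all $i,j$.

### 4.1 Two auxiliary results

The first lemma is used for the lower bounds. It shows that a small ratio forces the fairness term $\|p_*\|_E$ to be small. Rescaling all losses preserves $\kappa$ and admissibility, so we may normalize $\Pi_B$.

**Lemma 4.1.** *Suppose that $\Pi_B=1/4$ and $\kappa<1$, and put $z=\gamma_R\|p_*\|$. Then*

1. *$2\Pi_0=z\|p_*\|$ and $2\Pi_0+\|p_*\|_E^2\le2\overline\Pi=\kappa/2$;*
2. *$\langle\mathbf 1,p_*\rangle\ge\|p_*\|^2\ge\|p_*\|_L^2\ge1-\kappa$;*
3. *$\|q_*\|_M\le z$ and $\|q^B\|_L\ge\frac12\|p_*\|_L-z$;*
4. *$z^2-\|q_*\|_L^2\le2\kappa z^2/(1-\kappa)$.*

*Proof.* See Appendix D. ∎

The second lemma supplies the extremal markets. In them the fairness constraint costs nothing, and all optimal shares lie in $[0,1]$.

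**Lemma 4.2.** *Suppose that $\mu$ is proportional to $\tau$ and that $g=\gamma_R>0$. Put*
$$
V=\|\mathbf 1\|^2,\qquad\theta=\frac g{1+g},\qquad\beta=\frac{1+g}{2+g},\qquad v_S=\mathbf 1_S-\theta\tau(S)\mathbf 1 .
$$
*Then, for nonempty $S$,*
$$
2C(S)=\frac{\|\mathbf 1_S\|^2}{\tau(S)},\quad 2C_R(S)=\frac{\|\mathbf 1_S\|^2}{\tau(S)+1/g},\quad 2\Pi_0=\theta(1-\theta)V,\quad 2\Pi_B=\frac V{2+g}. \tag{11}
$$
*The market is admissible if and only if $\Sigma\mathbf 1\ge0$ and*
$$
\sigma_i^2\ge\beta^2\tau_i^2V+2\beta(1-\beta)\tau_i(\Sigma\mathbf 1)_i\qquad(i\in T). \tag{12}
$$
*Finally, for $U\subsetneq T$ and $m=n-|U|$,*
$$
2\overline\Pi\le\theta(1-\theta)V+\sum_{i\notin U}\frac{\|v_{U\cup\{i\}}\|^2}{\tau(U\cup\{i\})}+(m-1)g\|v_U\|^2. \tag{13}
$$

*Proof.* See Appendix E. ∎

In (13), the group $U$ acts as a rival reinsurer. Each member outside $U$ can separately threaten to leave with all of it.

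### 4.2 Nonnegatively correlated losses

**Theorem 4.3.** *For every $n\ge2$, we have $\kappa_n^+\ge n^{-1/2}-7n^{-3/4}$. As $n\to\infty$,*
$$
\kappa_n^+=\frac1{\sqrt n}+O(n^{-3/4}).
$$
*The asymptotic formula also holds if all members are required to have the same mean and risk aversion.*

*Proof.* See Appendix F. ∎

The square root comes from individual rationality. A member accepts her share of the retained risk only if she has enough risk of her own. Under nonnegative correlations these own risks cannot cancel, and diversification reduces their standard deviation by a factor of at most $\sqrt n$. This limits how cheaply one group can insure another.

### 4.3 Arbitrarily correlated losses

**Theorem 4.4.** *Every market with $\eta^B\ge0$ has $\kappa\ge3/(2n+2)$. For every $n\ge4$,*
$$
\frac3{2n+2}\le\kappa_n<\frac3{2n-5}.
$$

*Proof.* See Appendix G. ∎

With negative correlations, two members can each carry enough risk to accept the Bowley contract while being almost riskless together. They then form a nearly perfect rival to the reinsurer.

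## 5 Numerical Illustration

### 5.1 A weakly dependent pool

The baseline market of BNNN has
$$
\mu=(100,125,85)^\top,\qquad
\Sigma=\begin{pmatrix}10000&-1200&720\\-1200&14400&648\\720&648&8100\end{pmatrix}.
$$
Gershgorin's theorem gives $k\ge\lambda_{\min}(\Sigma)/\mu^\top\mu\ge6732/32850>0.2$. Hence $k\mu_i\mu_j>1700>\sigma_{ij}$ for $i\neq j$. Their cession $p_*\approx(0.358,0.473,0.365)^\top$ satisfies $\Sigma p_*>0$, so Theorem 3.4 applies. In their units, their reported gains give $\overline\Pi=\Delta\approx49.94$ and $\Pi_B\approx34.78$.

### 5.2 A partly exposed pool

Take $n=2m$ members with the same mean, the same risk aversion and unit variances. Half of them, say those in a flood zone, have pairwise correlation $r\in(0,1)$. All other correlations vanish. Fix $\gamma_R=g>0$, so that the reinsurer's risk tolerance is $1/g$ times that of the pool.

**Proposition 5.1.** *This market is admissible. With $V=n+rm(m-1)$ and $\theta=g/(1+g)$, every integer $1\le j\le m$ gives*
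$$
2\overline\Pi\le\frac{mn}j\Big(1+\frac{rj(j-1)}{m+j}\Big)+\Big(\frac mj-1\Big)\frac{m\theta(\theta V-n)}{n-\theta}-\theta V. \tag{14}
$$
*For fixed $r$ and $g$, as $n\to\infty$, we have $\overline\Pi/\Pi_0\to1$ and $\kappa\to1-(1+g)^{-2}$.*

*Proof.* See Appendix H. ∎

| Correlation | Pool size | $\kappa$ | Obtained from |
|---|---|---|---|
| $r=0$ | any | $1.90$ | Theorem 3.4 |
| $r=0.2$ | $1{,}000$ | below $0.65$ | (14) with $j=50$ |
| $r=0.2$ | $10{,}000$ | below $0.26$ | (14) with $j=300$ |
| any fixed $r\in(0,1)$ | $n\to\infty$ | $0.19$ | Proposition 5.1 |

*Table 1: Maximal stable profit relative to the Bowley profit, for $g=1/9$.*

Without correlation, cooperation can almost double the reinsurer's profit. With $r=0.2$ and a thousand members, every core allocation costs her more than a third of it.

## 6 Conclusion

The inefficiency of the Bowley contract does not ensure that both sides can agree on a core allocation to replace it. For uncorrelated losses they always can. In admissible markets with dependent losses, the core may leave the reinsurer only about $1/\sqrt n$ of her Bowley profit under nonnegative correlations, and about $3/(2n)$ in general. Both leading constants are sharp.

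We have not determined the exact values of $\kappa_n$ and $\kappa_n^+$, or whether compensation can fail in an admissible market with three members. The corresponding rates under a single loading, or without side payments, are also open.

## A Proof of Lemma 3.1

Since $\langle\zeta,a\rangle=k\mu^\top a$, the definition of $\hat a_i$ gives
$$
\gamma_i\langle\hat a_i(q),a\rangle=\langle q,a\rangle_L+k\gamma_i\mu_iq_i\,\mu^\top a .
$$
Let $(a_i)_{i\in S}$ and $p$ be feasible in (5), and put $r=\mathbf 1_S-p$. The two constraints yield $\sum_{i\in S}\gamma_i\langle\hat a_i(q),a_i\rangle=\langle q,r\rangle_M$. Hence, for every $q$,
$$
\sum_{i\in S}\gamma_i\|a_i\|^2=2\langle q,r\rangle_M-\sum_{i\in S}\gamma_i\|\hat a_i(q)\|^2+\sum_{i\in S}\gamma_i\|a_i-\hat a_i(q)\|^2. \tag{15}
$$
Taking $q=r$ and using (2), we obtain
$$
\sum_{i\in S}\gamma_i\|a_i\|^2\ge\|\mathbf 1_S-p\|_M^2. \tag{16}
$$
For $S=T$, the feasible choice $a_i=\hat a_i(r)$ gives equality.

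Next take $q=q_*$ in (15) and use (3). The objective (5) becomes
$$
x^0(S)-\Pi_0+\frac{\gamma_R}2\|p-p_*\|^2+\frac12\sum_{i\in S}\gamma_i\|a_i-\hat a_i(q_*)\|^2 .
$$
Thus $C_R(S)\ge x^0(S)-\Pi_0$, with equality for $S=T$. So $x^0$ satisfies the lower bounds in (6) and pays the reinsurer $\Pi_0$. With $p=0$ and the minimizer $(a_i)$ for $C(S)$, the same expression gives
$$
2s(S)=\sum_{i\in S}\gamma_i\|a_i-\hat a_i(q_*)\|^2\ge0. \tag{17}
$$
This proves the upper bounds in (6). For $d$ as in the statement, $x^0+d$ still satisfies both sets of bounds.

It remains to bound the slack. We have $\mu^\top(a_i-\hat a_i(q_*))=\mu_ip_{*,i}$ and $\|a\|^2\ge k(\mu^\top a)^2$, so (17) implies (7). The triangle inequality in (17), together with (16) and (2), gives (8). Finally, Cauchy–Schwarz gives $2C(S)\ge\|\mathbf 1_S\|^2/\tau(S)$, and (2) gives
$$
2x^0(S)\le2\gamma_R\langle\mathbf 1_S,p_*\rangle-\tau(S)\|q_*\|_L^2 .
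$$
Subtracting proves (9). ∎

## B Proof of Proposition 3.3

Lemma 3.1 and the constraint $x(T)\le C(T)$ give $\Pi_0\le\overline\Pi\le\Delta=\Pi_0+s(T)$. Also,
$$
2s(T)=\|\mathbf 1\|_M^2-2\langle\mathbf 1,q_*\rangle_M+\|q_*\|_M^2=\|p_*\|_M^2 .
$$

The operator $H=\gamma_RM^{-1}\Sigma$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_M$. By (3) and (4),
$$
q_*=Hp_*,\qquad \mathbf 1=(I+H)p_*,\qquad p^B=(2I+H)^{-1}\mathbf 1,\qquad 2\Pi_0=\langle p_*,Hp_*\rangle_M .
$$
The identity $(I+H)^2(2I+H)^{-1}=H+(2I+H)^{-1}$ therefore yields
$$
q^B=q_*+(2I+H)^{-1}p_*,\qquad 2\Pi_B=2\Pi_0+\langle p_*,(2I+H)^{-1}p_*\rangle_M. \tag{18}
$$
Since $p_*\ne0$, this proves (10). It also shows that $p^B\ne p_*$, so the total Bowley gain is strictly below $\mathcal B(T\cup\{R\})$.

The condition $\kappa\ge1$ is clearly necessary. Conversely, the core is convex, so it contains allocations paying the reinsurer any amount in $[\Pi_0,\overline\Pi]$. If $\kappa\ge1$, pay her $\Pi_B$; the pool then gains strictly. If $\kappa>1$, pay her slightly more. ∎

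## C Proof of Theorem 3.4

Define $h_i(t)=y_it+\frac12b_it^2$ and a constant $c_0$ as follows:

- In case 1, take $y=0$, $b_i=\gamma_R\sigma_i^2$ and $c_0=0$.
- In case 2, take $y=\gamma_R\Sigma p_*$, $b=0$ and $c_0=\Pi_0$.

In both cases $y,b\ge0$ and $\frac{\gamma_R}2\|p\|^2\ge\sum_ih_i(p_i)-c_0$. The two sides have the same value and gradient at $p_*$. Put
$$
\psi(S)=\tfrac12\|\mathbf 1_S\|_M^2,\qquad
\phi(S)=\min_{q\in\mathbb R^S}\Big\{\tfrac12\|q\|_M^2+\sum_{i\in S}h_i(1-q_i)\Big\}.
$$
Taking $q=\mathbf 1_S$ shows that $\phi\le\psi$. By (16),
$$
C(S)\ge\psi(S),\qquad C_R(S)\ge\phi(S)-c_0. \tag{19}
$$
Both are equalities at $S=T$. For the second, this holds because (3) is the first-order condition for $q_*$ to attain $\phi(T)$.

We next show that $\phi$ and $\psi$ are submodular. In both cases $M_{ij}=\sigma_{ij}-k\mu_i\mu_j\le0$ for $i\ne j$, which proves the claim for $\psi$. For $\phi$, write
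$$
\phi(S)=\sum_{i\in S}h_i(1)+\min_{q\in\mathbb R^S}f(q),\qquad f(q)=\tfrac12q^\top(M+D(b))q-(y+b)^\top q .
$$
The signs of the coefficients give $f(|q|)\le f(q)$, so the minimizers can be taken nonnegative. The rearrangement inequality, applied to each product $q_iq_j$, gives
$$
f(q\vee q')+f(q\wedge q')\le f(q)+f(q').
$$
If $q\in\mathbb R^S$ and $q'\in\mathbb R^{S'}$ are nonnegative, then $q\vee q'\in\mathbb R^{S\cup S'}$ and $q\wedge q'\in\mathbb R^{S\cap S'}$. Hence $\phi$ is submodular.

Let $x_i'=\phi(\{1,\dots,i\})-\phi(\{1,\dots,i-1\})$. Then $x'(T)=\phi(T)$, and submodularity gives $x'(S)\le\phi(S)\le\psi(S)$ for all $S$. Among the vectors $x\ge x'$ with $x(S)\le\psi(S)$ for all $S$, choose one maximizing $x(T)$. Every member lies in a set whose constraint is tight, since otherwise her coordinate could be raised. Tight sets are closed under union because $\psi$ is submodular. Therefore $x(T)=\psi(T)=C(T)$.

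By (19), we have $x(S)\le C(S)$ and
$$
x(S)\ge x'(S)\ge\phi(T)-\phi(T\setminus S)\ge C_R(T)-C_R(T\setminus S).
$$
So $x$ satisfies (6) and pays the reinsurer $\Delta$. By (10), $\overline\Pi=\Delta>\Pi_B$. ∎

## D Proof of Lemma 4.1

Part 1 follows from Lemma 3.1 and (7), with $d_i=\frac12E_{ii}p_{*,i}^2$.

For part 2, (10) gives $\|p_*\|_M^2\ge1-4\Pi_0$. By part 1,
$$
\|p_*\|_L^2\ge1-4\Pi_0-\|p_*\|_E^2\ge1-\kappa .
$$
The other inequalities follow from (1) and $\langle q_*,p_*\rangle=\gamma_Rp_*^\top\Sigma M^{-1}\Sigma p_*\ge0$.

For part 3, (3) and (1) give $\|q_*\|_M^2=\gamma_R\langle q_*,p_*\rangle\le z\|q_*\|_M$. By (18) and $q_*=Hp_*$,
$$
q^B-\tfrac12p_*=\big(I-\tfrac12(2I+H)^{-1}\big)q_* .
$$
The operator on the right has $M$-norm at most one. Hence $\|q^B-\frac12p_*\|_L\le\|q_*\|_M\le z$.

For part 4, put $\ell=\|q_*\|_L$. By part 3, $\ell\le z$ and $\|q_*\|_E^2\le z^2-\ell^2$. We may assume $\ell<z$. Then
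$$
z\|p_*\|=\langle q_*,p_*\rangle_M\le\ell\|p_*\|+\sqrt{z^2-\ell^2}\,\|p_*\|_E .
$$
Rearranging and squaring gives $(z-\ell)\|p_*\|^2\le(z+\ell)\|p_*\|_E^2$. Thus $z^2-\ell^2\le4z^2\|p_*\|_E^2/\|p_*\|^2$, and parts 1 and 2 finish the proof. ∎

## E Proof of Lemma 4.2

Without the fairness constraint, (5) is minimized by
$$
a_i=\frac{\tau_i}{\tau(S)+1/g}\mathbf 1_S,\qquad p=\frac{1/g}{\tau(S)+1/g}\mathbf 1_S .
$$
With $p=0$, it is minimized by $a_i=\tau_i\mathbf 1_S/\tau(S)$. Both allocations are fair when $\mu$ is proportional to $\tau$. This proves the formulas for $C$ and $C_R$.

Proportionality also gives $M\mathbf 1=\Sigma\mathbf 1$ and $\hat a_i(t\mathbf 1)=t\tau_i\mathbf 1$. Hence
$$
q_*=\theta\mathbf 1,\qquad q^B=\beta\mathbf 1,\qquad D(\mu)\eta^B=\beta\Sigma\mathbf 1 .
$$
The two profit formulas and the admissibility criterion follow by substitution.

We now have $2x^0(S)=2\theta\langle\mathbf 1_S,\mathbf 1\rangle-\theta^2\tau(S)V$, so $2s(S)=\|v_S\|^2/\tau(S)$. Put $t=1/\theta-\tau(U)=\tau(T\setminus U)+1/g$. Expanding $\mathbf 1_{T\setminus U}=\theta t\mathbf 1-v_U$ gives
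$$
2C_R(T\setminus U)=\theta V-2x^0(U)+\|v_U\|^2/t,
$$
where $\theta V=2C_R(T)$ and $1/t\le g$. If $x$ satisfies (6), then $d=x-x^0$ therefore satisfies $d(S)\le s(S)$ and $2d(U)\ge-g\|v_U\|^2$. Substituting these bounds into
$$
d(T)=\sum_{i\notin U}d(U\cup\{i\})-(m-1)d(U)
$$
proves (13). ∎

## F Proof of Theorem 4.3

We first record an inequality. If $\langle a,b\rangle\ge0$ and $\|e\|=1$, then
$$
\|a+b\|^2\ge\langle a,e\rangle^2+2\|a\|\langle b,e\rangle. \tag{20}
$$
This is trivial for $a=0$. Otherwise write $e=ca/\|a\|+e'$ with $\langle a,e'\rangle=0$, so that $|c|\le1$ and $\|e'\|^2=1-c^2$. Then
$$
2\|a\|\langle b,e\rangle=2c\langle a,b\rangle+2\|a\|\langle b,e'\rangle\le2\langle a,b\rangle+\|b\|^2+(1-c^2)\|a\|^2,
$$
which is (20).

**Lower bound.** Take an admissible market with all $\sigma_{ij}\ge0$, normalize $\Pi_B=1/4$, and put $\delta=n^{-1/4}$. Since $\kappa\ge0$, we may assume $\delta<1/7$ and $\kappa\le\delta^2$. Lemma 4.1 then gives
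$$
\|p_*\|\ge1-\delta^2,\quad z\le\delta^2,\quad\|q^B\|_L\ge\tfrac12(1-3\delta^2)\ge\tfrac12(1-\delta),\quad z^2-\|q_*\|_L^2\le4\delta^2z^2. \tag{21}
$$
Put $\varepsilon=\frac12\delta^2(1-\delta)$ and $\varepsilon'=(1-4\delta)\varepsilon$. It suffices to prove
$$
2\overline\Pi\ge(1-2\delta)\varepsilon', \tag{22}
$$
because then $\kappa=4\overline\Pi\ge\delta^2(1-\delta)(1-2\delta)(1-4\delta)\ge\delta^2(1-7\delta)$. If $z\ge\varepsilon'$, then (22) follows from $2\overline\Pi\ge z\|p_*\|$. So assume $z<\varepsilon'$.

Admissibility and (2) imply $\sigma_i\ge\|\hat a_i(q^B)\|\ge\tau_i\|q^B\|_L$. Since the covariances are nonnegative,
$$
\|\mathbf 1_S\|^2\ge\sum_{i\in S}\sigma_i^2\ge\frac{\tau(S)^2}n\|q^B\|_L^2\ge\varepsilon^2\tau(S)^2\qquad(S\subseteq T). \tag{23}
$$

We surcharge only the highly exposed members. Let
$$
e=p_*/\|p_*\|,\qquad u_i=\langle\mathbf 1_{\{i\}},e\rangle,\qquad W=\{i:u_i\ge\delta\tau_i\}.
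$$
Set $d_i=\frac12(\varepsilon'-z)u_i$ for $i\in W$, and $d_i=0$ otherwise. Then $d\ge0$. To check that $d(S)\le s(S)$, fix a nonempty $S$ and put
$$
a=\frac{\mathbf 1_{S\setminus W}}{\tau(S)},\qquad b=\frac{\mathbf 1_{S\cap W}}{\tau(S)},\qquad w=\langle b,e\rangle\ge0,\qquad Q=\|a+b-ze\|^2 .
$$
By (23), $Q\ge(\varepsilon-z)^2\ge16\delta^2\varepsilon^2$. Hence (9) and (21) give
$$
2s(S)\ge\tau(S)\big(Q-4\delta^2z^2\big)\ge\tfrac12\tau(S)Q. \tag{24}
$$

We claim that $Q\ge2(\varepsilon'-z)w$. There are two cases.

(i) If $w>4\varepsilon$, nonnegative covariances give $\|a+b\|\ge\|b\|\ge w$. Thus $Q\ge(w-z)^2\ge\frac9{16}w^2\ge2\varepsilon w$.

(ii) If $w\le4\varepsilon$, the definition of $W$ gives $\tau(S\cap W)/\tau(S)\le w/\delta\le2\delta$. By (23), $\|a\|\ge(1-2\delta)\varepsilon\ge\varepsilon'$. Since $\langle a,b\rangle\ge0$, inequality (20) yields
$$
Q\ge(\langle a,e\rangle-z)^2+2(\|a\|-z)w\ge2(\varepsilon'-z)w .
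$$

The claim and (24) give $2s(S)\ge(\varepsilon'-z)\tau(S)w=2d(S)$. Moreover, by Lemma 4.1(2),
$$
u(W)\ge u(T)-\delta\ge\|p_*\|-\delta\ge1-2\delta .
$$
Lemma 3.1 now gives $2\overline\Pi\ge z\|p_*\|+(\varepsilon'-z)u(W)\ge(1-2\delta)\varepsilon'$, which is (22).

**Upper bound.** Let $n$ be large. Put
$$
\delta=n^{-1/4},\qquad m=\lceil n^{3/4}\rceil,\qquad l=n-m,\qquad \alpha=\tfrac12\delta^2(1+\delta),\qquad c=\frac{1-\alpha}{m}.
$$
Take equal means and $\tau_i=1/n$. Let $\xi_1,\dots,\xi_l$ be independent with mean zero and unit variance, and let $F=l^{-1/2}\sum_j\xi_j$. Give member $j\in U=\{1,\dots,l\}$ the centered loss $\alpha\xi_j/\sqrt l$. Give every other member the centered loss $cF$.

The resulting covariance matrix $\Sigma_0$ has nonnegative entries. It is singular, so we first evaluate (12) and (13) at $\Sigma_0$ and then perturb it. The centered losses in $U$ sum to $\alpha F$, and all of them sum to $F$. Thus $V=1$. Choose $g$ so that $\theta=\alpha n/l$. Then
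$$
\theta=\tfrac12\delta^2+O(\delta^3),\qquad g=O(\delta^2),\qquad\beta=\tfrac12+O(\delta^2).
$$

For $j\in U$, condition (12), multiplied by $nl$, reads
$$
\tfrac14(1+\delta)^2\ge\beta^2l/n+2\beta(1-\beta)\alpha .
$$
The right side is at most $\frac14+O(\delta^2)$, so this holds strictly for large $n$. For $i\notin U$, the condition reads $c^2\ge\beta^2/n^2+2\beta(1-\beta)c/n$. It holds strictly because $c>1/n$ and $\beta^2+2\beta(1-\beta)<1$.

The choice of $\theta$ gives $\|v_U\|=0$ and $\|v_{U\cup\{i\}}\|=c-\theta/n\le1/m$. The right side of (13) is therefore at most
$$
\theta+\frac n{ml}=\tfrac12\delta^2+O(\delta^3).
$$

Now take $\Sigma=\Sigma_0+\lambda I$. For small $\lambda>0$, this is an admissible market with nonnegative covariances. Apply Lemma 4.2 and let $\lambda\downarrow0$ to obtain
$$
\kappa_n^+\le(2+g)\Big(\theta+\frac n{ml}\Big)=n^{-1/2}+O(n^{-3/4}).
$$
All members in this construction have the same mean and risk aversion, which proves the last assertion. ∎

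## G Proof of Theorem 4.4

**Lower bound.** Suppose that $\eta^B\ge0$. We may assume $\Pi_B=1/4$ and $\kappa<1$. The reinsurer's objective shows that $\langle p^B,q^B\rangle_M\ge\Pi_B=1/4$, so $q^B\ne0$. Put $u=Mq^B/\|q^B\|_M$. Then $u\ge0$ by (4), and $u(S)\le\|\mathbf 1_S\|_M$ by Cauchy–Schwarz. Also,
$$
u(T)=\|q^B\|_M+\frac{\langle p^B,q^B\rangle_M}{\|q^B\|_M}\ge2\sqrt{\langle p^B,q^B\rangle_M}\ge1 .
$$
Set $d_i=\frac12(u_i-z)_+^2$. Since $u\ge0$ and $z\ge0$,
$$
2d(S)\le\Big(\sum_{i\in S}(u_i-z)_+\Big)^2\le(u(S)-z)_+^2\le2s(S).
$$
The last step uses (8) and Lemma 4.1(3). By convexity, $2d(T)\ge(1-nz)_+^2/n$. Lemmas 3.1 and 4.1 now give
$$
\frac\kappa2\ge z\sqrt{1-\kappa}+\frac{(1-nz)_+^2}n\ge\frac{\sqrt{1-\kappa}}n\,\min_{t\ge0}\big\{t+(1-t)_+^2\big\}=\frac{3\sqrt{1-\kappa}}{4n}.
$$
If $\kappa<3/(2n+2)$, then $1-\kappa>\frac{2n-1}{2n+2}\ge\big(\frac n{n+1}\big)^2$. The display would then give $\kappa>3/(2n+2)$, a contradiction.

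**Upper bound.** Let $m=n-2\ge2$, $U=\{1,2\}$ and $g=1/(2m-1)$, so that $\theta=1/(2m)$. Let $\xi$ and $F$ be independent with unit variance, and let $\Sigma_0$ be the covariance matrix of
$$
(\xi,\,-\xi,\,F/m,\dots,F/m).
$$
For small $\lambda>0$, take
$$
\Sigma=\Sigma_0+\lambda I,\qquad\tau_1=\tau_2=\frac{1-m\lambda}2,\qquad\tau_i=\lambda\quad(i\ge3),\qquad\mu=\tau .
$$
Then $\Sigma\mathbf 1>0$. As $\lambda\downarrow0$, condition (12) tends to $1\ge\beta^2/4$ for $i\in U$, and to $m^{-2}\ge0$ otherwise. Both hold strictly, so the market is admissible for small $\lambda$.

In the limit, $V=1$, $\tau(U\cup\{i\})=1$, $\|v_U\|=\theta$, and $\|v_{U\cup\{i\}}\|=1/m-\theta=\theta$. By (11) and (13),
$$
\kappa_n\le(2+g)\big[\theta(1-\theta)+m\theta^2+(m-1)g\theta^2\big]=\frac{(3m-2)(4m-1)}{2m(2m-1)^2}<\frac3{2m-1}=\frac3{2n-5}.
$$
∎

## H Proof of Proposition 5.1

Lemma 4.2 applies with $\tau_i=1/n$. Since $V\le n^2$ and $0<(\Sigma\mathbf 1)_i\le n$, the right side of (12) is at most $\beta^2+2\beta(1-\beta)<1$. So the market is admissible.

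Let $U$ be the set of unexposed members, and let $x$ satisfy (6). By (11), every $i\in U$ has
$$
2x_i\ge\theta V-\frac{V-1}{1/\theta-1/n}=-\frac{\theta(\theta V-n)}{n-\theta}.
$$
Likewise, every set $J$ of $j$ exposed members has
$$
2x(U\cup J)\le n\Big(1+\frac{rj(j-1)}{m+j}\Big).
$$
Let $\bar x$ be the average of $x(U\cup J)$ over these sets. Then $x(T)=\frac mj\bar x-(\frac mj-1)x(U)$. Inserting the two bounds and subtracting $2C_R(T)=\theta V$ proves (14).

Now let $n\to\infty$, with $j/m\to t=\theta/(2-\theta)\in(0,1)$. Since $V\sim rm^2$, inequality (14) gives
$$
\limsup_{n\to\infty}\frac{2\overline\Pi}V\le\frac{2t}{1+t}+\Big(\frac1t-1\Big)\frac{\theta^2}2-\theta=\theta(1-\theta).
$$
On the other hand, $2\overline\Pi\ge2\Pi_0=\theta(1-\theta)V$. Hence $\overline\Pi/\Pi_0\to1$ and
$$
\kappa\to(2+g)\,\theta(1-\theta)=1-(1+g)^{-2}.
$$
∎
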